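\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,dsfont,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\IB}{\mathsf{IB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathbb{V}}

\begin{document}

\title{Secrecy Capacity of Gaussian, Binary Symmetric, and Less Noisy Wiretap Channels with Fresh Public Seeds, When the Eavesdropper's Memory is Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an eavesdropper who knows the code, has unlimited computing power, and reads her $n$ channel outputs in order with $\alpha n$ bits of rewritable memory. The legitimate users have no secret key and no feedback. A fresh public random seed is announced before each block, and the eavesdropper may store the seeds for free. We prove that semantic security then costs at most the information bottleneck function of her channel at rate $\alpha$. This gives the secrecy capacity for all pairs of Gaussian channels and all pairs of binary symmetric channels, including those in which the eavesdropper has the better channel. It also gives the capacity for finite alphabets when the main channel is less noisy or the eavesdropper's channel is noiseless. For other finite channels we obtain single-letter bounds. The same rates are achievable without any seed against $\alpha n$ adaptive one-bit queries to individual blocks, when there are sufficiently many blocks. Our codes are not explicit.
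\end{abstract}

\section{Introduction}
Secrecy over a wiretap channel \cite{Wyner,CK} rests on an assumption about what the eavesdropper fails to observe. Type~II \cite{OW}, compound, and arbitrarily varying models relax this assumption, and Chou \cite{Chou} gave one explicit coding scheme for all three. His type~II constraint is blockwise. It is meant to describe side-channel attacks that capture a bounded part of every block.

In that model the captured part is a set of symbols. A device of limited size can do more than select symbols. It can compress what it hears, and it can later rewrite its memory using new observations and its knowledge of the code. We ask what secrecy rate survives when nothing is known about this processing except that the memory holds $\alpha n$ bits, where $n$ is the blocklength.

Two rates follow from known results. Ignoring the memory bound gives the classical secrecy capacity, which is zero if the eavesdropper has the better channel. Ignoring her noise gives the main channel capacity minus $\alpha$, by the generator of Nisan and Zuckerman \cite{NZ}. One may hope for more. An eavesdropper who cannot decode should have to spend part of her memory on noise, and this waste should in turn keep her from decoding. We prove that this circular reasoning is correct when the code is refreshed by public seeds, and we find the exact loss.

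The paper has four results. (i) With a constant number of public seeds of $O(n)$ bits each, announced block by block, every rate below $I(U;Y)-\IB_U(\alpha)$ is achievable with semantic security. Here $\IB_U$ is the information bottleneck function of the eavesdropper's channel. (ii) This bound is the secrecy capacity for Gaussian channels, for binary symmetric channels, and for finite channels with a less noisy main channel or a noiseless eavesdropper. The capacity can be positive even when the eavesdropper has the better channel and enough memory to hold everything that the receiver can decode. (iii) No seed is needed against arbitrary adaptive queries to individual blocks, as the number of blocks grows. (iv) The lower bound, and its optimality for less noisy main channels, extend to an eavesdropper who adaptively selects her channel from a finite set.

Our scheme is a random binning code in which each seed selects the codebook of one block. The difficulty lies in the security analysis. The number of eavesdroppers is doubly exponential in $\alpha n$, so a union bound calls for a randomization rate above $\alpha$ and gains nothing from the noise. It is also not enough to bound what the eavesdropper currently knows, because later symbols might help her store old observations more compactly. We therefore track a R\'enyi moment of the best record that she could still form from her present memory and an i.i.d.\ future. A Rademacher contraction argument shows that replacing one i.i.d.\ block by a coded block barely increases this moment, as long as she cannot yet decode. The moment in turn shows that she cannot decode, which closes the induction.

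Section~\ref{sec:model} gives the model and reviews earlier work, and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} describes the code. Sections~\ref{sec:direct}, \ref{sec:probe}, and \ref{sec:converse} contain the proofs. Section~\ref{sec:ext} treats an uncertain eavesdropper channel, and Section~\ref{sec:concl} lists what remains open.

\section{Notation}
Logarithms are in base two. We write $X^{1:n}\triangleq(X^1,\dots,X^n)$ and $[x]^+\triangleq\max(0,x)$. Relative entropy is denoted by $\D$, and total variation distance, normalized to lie in $[0,1]$, by $\V$. The binary entropy function is $H_2$, its inverse takes values in $[0,1/2]$, and $a*b\triangleq a(1-b)+b(1-a)$. The symbol $\E_k$ denotes the uniform average over $k\in\mathcal K$.

For a pair $(U,Z)$, the information bottleneck function \cite{WW,TPB} is
\[
\IB_U(\alpha)\triangleq\sup\{I(U;L):\ U-Z-L,\ I(Z;L)\le\alpha\}.
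\]
Erasing $L$ with probability $\delta/(\alpha+\delta)$ shows that
\begin{equation}\label{eq:lip}
\IB_U(\alpha+\delta)\le\IB_U(\alpha)+\delta .
\end{equation}
We also use the continuity of conditional entropy \cite{AF}. If $A$ has a finite alphabet $\mathcal A$ and two laws of $(A,L)$ are at distance at most $\delta\le1/2$, then the two values of $H(A|L)$ differ by $O(\delta\log|\mathcal A|+H_2(\delta))$, whatever the alphabet of $L$.

\section{Model and known results}\label{sec:model}
The main channel $p_{Y|X}$ and the eavesdropper's channel $p_{Z|X}$ are memoryless. All alphabets are finite, except in the \emph{Gaussian case}. There $Y=\sqrt{\gamma_Y}X+N_Y$ and $Z=\sqrt{\gamma_Z}X+N_Z$ with standard normal noises, and every transmitted sequence satisfies $\sum_i(X^i)^2\le n$. Throughout, $\alpha>0$.

\begin{defn}
A code of length $n=BN$ has a message set $\mathcal M$ and operates over $B$ blocks of length $N$. At the start of Block $b$, a seed $\Omega_b$ is announced to all three parties. The seeds are uniform on finite sets and independent of each other, of the message, and of the noise. The encoder forms Block $b$ from the message, its private randomness, and $\Omega_{1:b}$. The decoder observes $(Y^{1:n},\Omega_{1:B})$. The code is \emph{seedless} if all seeds are constant.
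\end{defn}

\begin{defn}
An \emph{eavesdropper with memory $\alpha$} has a state set $\mathcal W$ of size $\lfloor2^{\alpha n}\rfloor$ and a fixed initial state $W^0$. At a time $i$ in Block $b$, she sets
\[
W^i=f_i(W^{i-1},Z^i,\Omega_{1:b}),
\]
where the $f_i$ are arbitrary measurable functions that may depend on the code. Her view is $(W^n,\Omega_{1:B})$.
\end{defn}

\begin{defn}
A \emph{probing eavesdropper with budget $\alpha$} makes at most $\alpha n$ queries. In each query she chooses a block and a measurable Boolean function, both depending on the earlier answers, and learns the value of that function on her $N$ channel outputs in that block. Blocks may be queried repeatedly and in any order. Her view is the list of answers.
\end{defn}

\begin{defn}
A rate $R$ is achievable against a class of eavesdroppers if there are codes with $n\to\infty$, $\liminf\frac1n\log|\mathcal M|\ge R$, vanishing maximal error probability, and
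\begin{equation}\label{eq:sec}
\sup_{\textup{eavesdroppers}}\ \max_{m,m'\in\mathcal M}\V\big(p_{\textup{view}|M=m},\,p_{\textup{view}|M=m'}\big)\to0 .
\end{equation}
Let $C(\alpha)$ be the supremum of the rates achievable against memory $\alpha$. Let $C_{\rm pr}(\alpha,B)$ be the supremum of the rates achievable by seedless codes with $B$ blocks against probing eavesdroppers with budget $\alpha$.
\end{defn}

Condition \eqref{eq:sec} is equivalent to semantic security \cite{BTV}. When the convergence is exponential, it also gives $\max_{p_M}I(M;\textup{view})\to0$. By averaging, it covers randomized eavesdroppers whose coins are stored for free and included in the view.

\begin{rem}
The seeds do not count against the eavesdropper's memory. Unlike the public randomizer of the bounded storage model \cite{Maurer}, they therefore cannot be turned into a key.
\end{rem}

\begin{rem}
The memory bound has to hold during the transmission. An eavesdropper who holds all of $Z^{1:n}$ before compressing it can store the outcome of the optimal test between two messages in one bit. A bound on her final record alone is thus of no use for semantic security.
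\end{rem}

\begin{rem}
For $Z=X$, a probing eavesdropper can simulate the blockwise type~II taps of \cite{Chou} on binary inputs. For any channel and any fixed $B$, a budget $\alpha+o(1)$ also lets her simulate a device with an append-only tape of $\alpha n$ bits and $o(n)$ bits of rewritable memory. She queries the new part of the tape and the rewritable bits at the end of each block.
\end{rem}

Without a memory bound the capacity is classical.

\begin{thm}[\cite{Wyner,CK,LH}]\label{th:known}
Against an eavesdropper who keeps $Z^{1:n}$, the secrecy capacity is $C_s=\max_{U-X-(Y,Z)}[I(U;Y)-I(U;Z)]$. In the Gaussian case, $C_s=\frac12\big[\log\frac{1+\gamma_Y}{1+\gamma_Z}\big]^+$.
\end{thm}

The other known rate is obtained by sending a little more than $\alpha n$ random bits and expanding them into a one-time pad with the generator of \cite{NZ}. With $C_Y$ the capacity of the main channel, we get
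\begin{equation}\label{eq:old}
C(\alpha)\ge\max\{C_s,\ C_Y-\alpha\}.
\end{equation}

Noise is known to help against small memory. Bounded independence plus noise fools branching programs \cite{HLV,FK}, and noise increases the memory needed to learn parities \cite{Raz,GKLR}. These bounds hold up to constant or logarithmic factors, so they do not determine a rate. In \cite{Raz,GKLR} the learner must also pay to store the random examples, which correspond to our seeds. Adaptive bounded leakage from separate noiseless blocks is studied in \cite{DDV}.

The information bottleneck is known to govern relays that compress \emph{without knowing the codebook} \cite{SSSK}, as well as rate-limited side channels on an i.i.d.\ key \cite{SO}. Our eavesdropper knows the codebook, and her observations may determine the codeword. For eavesdroppers who know the codebook and collude at a limited rate, \cite{MP} gives achievable rates of cut-set type. Finally, \cite{BCCG} shows that semantic security can be strictly more costly than strong secrecy for doubly exponential families of eavesdroppers, and our family is of that size. We are not aware of an earlier capacity theorem for a noisy eavesdropper whose rewritable memory is linear in $n$.

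\section{Statement of main results}\label{sec:results}
For finite alphabets, define
\begin{align*}
\underline C(\alpha)&\triangleq\sup_{U-X-(Y,Z)}\big[I(U;Y)-\IB_U(\alpha)\big],\\
\overline C(\alpha)&\triangleq\sup_{p_X}\ \inf_{p_{L|Z}:\,I(Z;L)\le\alpha}G_L(p_X),\qquad
G_L(p_X)\triangleq\max_{T-U-X}\big[I(U;Y|T)-I(U;L|T)\big],
\end{align*}
where $T$, $U$, and $L$ have finite alphabets, and $X$ has law $p_X$ in the last maximum.

\begin{thm}\label{th:bounds}
For finite alphabets, $\underline C(\alpha)\le C(\alpha)\le\overline C(\alpha)$. Every rate $R<\underline C(\alpha)$ is achieved with exponentially small error and leakage, a constant number of blocks, and $O(n)$ public seed bits. The constants depend on the channels, $\alpha$, and $R$.
\end{thm}

\begin{thm}\label{th:exact}
The capacity with public seeds is as follows.
\begin{enumerate}[(a)]
\item In the Gaussian case,
\[
C(\alpha)=\left[\frac12\log(1+\gamma_Y)-\frac12\log\frac{1+\gamma_Z}{1+\gamma_Z2^{-2\alpha}}\right]^+ .
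\]
\item If $p_{Y|X}$ and $p_{Z|X}$ are binary symmetric with crossover probabilities $p,q\le1/2$, respectively, then
\[
C(\alpha)=\big[H_2(q*d)-H_2(p)\big]^+,\qquad d\triangleq H_2^{-1}([1-\alpha]^+).
\]
\item If the alphabets are finite and $Y$ is less noisy than $Z$, i.e., $I(U;Y)\ge I(U;Z)$ whenever $U-X-(Y,Z)$, then
\[
C(\alpha)=\sup_{p_X}\big[I(X;Y)-\IB_X(\alpha)\big].
\]
\item If the alphabets are finite and $Z=X$, then $C(\alpha)=[C_Y-\alpha]^+$.
\end{enumerate}
\end{thm}

For $\gamma_Z>\gamma_Y>0$, part (a) says that the capacity is positive exactly when
\[
\alpha<C_Y+\frac12\log\frac{\gamma_Z}{\gamma_Z-\gamma_Y},
\]
whereas \eqref{eq:old} requires $\alpha<C_Y$. An eavesdropper with twice the receiver's signal-to-noise ratio thus needs more than half a bit per symbol to prevent secrecy, however small $C_Y$ is. In part (b) with $p=0.3$ and $q=0.2$, the bound \eqref{eq:old} vanishes at $\alpha\approx0.119$, while $C(\alpha)$ stays positive up to $\alpha\approx0.350$.

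\begin{thm}\label{th:probe}
For finite alphabets, $\liminf_{B\to\infty}C_{\rm pr}(\alpha,B)\ge\underline C(\alpha)$, and $C_{\rm pr}(\alpha,B)\le\overline C(\alpha)$ for every $B$. In each case of Theorem~\ref{th:exact}, $\lim_{B\to\infty}C_{\rm pr}(\alpha,B)$ equals the formula given there.
\end{thm}

\section{Coding scheme}\label{sec:scheme}
Fix a law $p_U$ on a finite set $\mathcal U$ with $\mu\triangleq\min_up_U(u)>0$, and fix a prefix channel $p_{X|U}$. In this section and the next two, the alphabets of $X$, $Y$, and $Z$ may be finite or real. Let $I^*\triangleq\IB_U(\alpha)$, assume $I(U;Y)>I^*$, and fix $\epsilon>0$ with $7\epsilon<I(U;Y)-I^*$.

\subsection{Tools used in the coding scheme}
The first tool bounds what a short record can say about an i.i.d.\ input. It is an exponential strong converse in the line of \cite{AGK}, and we prove it by the change of measure method of \cite{TW}.

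\begin{lem}\label{lem:iid}
For every sufficiently small $\theta>0$, the following holds for all $n$. Let $(U^{1:n},Z^{1:n})$ be i.i.d.\ with law $p_{UZ}$, and let $L$ be a randomized function of $Z^{1:n}$ with at most $2^{\alpha n}$ values. Then
\[
\sum_lp_L(l)^{-\theta}\,\E\big[p_{L|U^{1:n}}(l|U^{1:n})^{1+\theta}\big]\le\Phi\triangleq2^{\theta n(I^*+\epsilon)}.
\]
\end{lem}
\begin{proof} See Appendix~\ref{app:iid}. \end{proof}

Labels of probability zero are omitted from such sums. Fix a $\theta$ as in Lemma~\ref{lem:iid} with $\theta\le\epsilon/(4I^*+8\epsilon)$, and any integer $B\ge8\log(1/\mu)/\epsilon$. For $n=BN$, define
\[
\tau\triangleq2^{n(I^*+2\epsilon)},\qquad \mathcal K\triangleq\llbracket1,\lceil2^{n(I^*+6\epsilon)}\rceil\rrbracket,\qquad\eta\triangleq2^{-\epsilon n}.
\]
Let $\mathcal A\triangleq\mathcal U^N$ carry the product law $p_A$, whose smallest value is $\nu\triangleq\mu^N$. These choices give
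\begin{equation}\label{eq:par}
\tau^\theta\le2^{\epsilon n/4},\qquad|\mathcal A|\le\nu^{-1}\le2^{\epsilon n/8},\qquad\tau/|\mathcal K|\le2^{-4\epsilon n},\qquad\tau^{-\theta}\Phi=2^{-\theta\epsilon n}.
\end{equation}

The second tool is a list of codebooks for one block. A \emph{table} is a map $h:\mathcal K\to\mathcal A$, and a \emph{random table} has independent entries of law $p_A$. An array $g=(g_w(k))_{w\in\mathcal W,k\in\mathcal K}$ is \emph{flat} if $0\le g_w(k)\le\tau$ and $\E_kg_w(k)\le1$ for all $w$ and $k$. For nonnegative weights $c$ on $\mathcal W\times\mathcal A$ with sum at most one, let
\[
f_c(k,a)\triangleq\sum_w\frac{c(w,a)\,g_w(k)}{p_A(a)} .
\]
With $A\sim p_A$, define
\begin{equation}\label{eq:Delta}
\Delta(g,h)\triangleq\max_{t\in\{1,1+\theta\}}\ \max_c\ \Big(\E_kf_c(k,h(k))^t-\E_k\E_Af_c(k,A)^t\Big)\ge0 .
\end{equation}
A list of tables is \emph{good} if, for \emph{every} flat array $g$, the average of $\Delta(g,h)$ over the tables $h$ in the list is at most $\eta$.

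\begin{lem}\label{lem:good}
There is a constant $c_0$ such that, for large $n$, a list of $2^{\lceil c_0n\rceil}$ independent random tables is good with probability at least $1-\exp(-2^n)$.
\end{lem}
\begin{proof} See Appendix~\ref{app:good}. \end{proof}

\subsection{Encoding and decoding}
Let $|\mathcal M|=\lfloor2^{n(I(U;Y)-I^*-7\epsilon)}\rfloor$, and let each seed have $\lceil c_0n\rceil$ bits.

\textbf{Codebook.} For every block $b$, seed value $\omega$, and message $m$, draw an independent random table $h_{b,\omega,m}$. All tables are fixed in advance and known to the eavesdropper.

\textbf{Encoding.} To send $m$, draw one private index $K$ uniformly from $\mathcal K$. In Block $b$, pass $h_{b,\Omega_b,m}(K)\in\mathcal U^N$ through the prefix channel and transmit the result.

\textbf{Decoding.} Given the seeds, decode $(m,K)$ from all $B$ blocks by maximum likelihood.

\textbf{High-level description.} All blocks depend on the same index $K$. While the eavesdropper's posterior on $K$ is spread out, the next block looks i.i.d.\ to her. This is the case $t=1$ of \eqref{eq:Delta}. The case $t=1+\theta$ says more: however she merges her states after learning the table, the merged posteriors are hardly more concentrated than they would be if the block were truly i.i.d.

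\section{Proof of the lower bounds in Theorems~\ref{th:bounds} and \ref{th:exact}}\label{sec:direct}

\subsection{Reliability}\label{sec:rel}
For fixed seeds, the $|\mathcal M||\mathcal K|\le2\cdot2^{n(I(U;Y)-\epsilon)}$ codewords are independent with i.i.d.\ entries. The random coding bound \cite{Gallager} makes the error probability exponentially small on average over tables, seeds, and messages. By Lemma~\ref{lem:good} and a union bound, the list $(h_{b,\omega,m})_\omega$ is good for all $(b,m)$ with probability tending to one. By Markov's inequality, we can fix tables for which all lists are good and the average error is exponentially small. Discarding the worse half of the messages makes the maximal error exponentially small.

\subsection{Real, ideal, and trimmed laws}
Fix a message $m$ and an eavesdropper with memory $\alpha$, and write $h_b\triangleq h_{b,\Omega_b,m}$. Let $\Gamma_b(w'|w,a)$ be the probability that she moves from state $w$ to state $w'$ during Block $b$ when the input of the prefix channel is $a\in\mathcal A$. This kernel depends on $\Omega_{1:b}$ but not on later seeds.

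Start from $P_0(w|k)=Q_0(w)=\mathds 1\{w=W^0\}$, and define
\begin{align*}
P_b(w'|k)&\triangleq\sum_wP_{b-1}(w|k)\,\Gamma_b(w'|w,h_b(k)),\\
Q_b(w')&\triangleq\sum_{w,a}Q_{b-1}(w)\,p_A(a)\,\Gamma_b(w'|w,a).
\end{align*}
Given the seeds, $P_b(\cdot|k)$ is the law of her state after Block $b$ when $K=k$, and $Q_b$ is its law under an i.i.d.\ input. The law $Q_b$ does not depend on $m$.

We next build sub-probability laws $\widetilde P_b(\cdot|k)\le P_b(\cdot|k)$ of the form $\widetilde P_b(w|k)=Q_b(w)g^b_w(k)$, where $g^b_w=0$ if $Q_b(w)=0$. Let $\widetilde P_0\triangleq P_0$, and for $b\ge1$ let
\begin{align*}
\Delta_b&\triangleq\Delta(g^{b-1},h_b),\\
\widehat P_b(w'|k)&\triangleq\sum_w\widetilde P_{b-1}(w|k)\,\Gamma_b(w'|w,h_b(k)),\\
\widetilde P_b(w'|k)&\triangleq\min\Big\{\frac{\widehat P_b(w'|k)}{1+\Delta_b},\ \tau Q_b(w')\Big\}.
\end{align*}

\begin{lem}\label{lem:flat}
Every array $g^b$ is flat, and $\E[\Delta_b]\le\eta$, where the expectation is over the seeds.
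\end{lem}
\begin{proof}
The array $g^0$ is flat. Suppose that $g^{b-1}$ is flat. Taking $t=1$ and a point mass $c$ in \eqref{eq:Delta} gives
\[
\E_k\big[g^{b-1}_w(k)\mathds 1\{h_b(k)=a\}\big]\le(1+\Delta_b)p_A(a).
\]
Multiply by $Q_{b-1}(w)\Gamma_b(w'|w,a)$ and sum over $(w,a)$ to get $\E_k\widehat P_b(w'|k)\le(1+\Delta_b)Q_b(w')$. Hence $g^b$ is flat. The array $g^{b-1}$ is determined by $\Omega_{1:b-1}$, while $h_b$ is drawn from a good list by the independent seed $\Omega_b$. Hence $\E[\Delta_b]\le\eta$.
\end{proof}

This is the only step of the proof that uses the freshness of the seeds.

\subsection{Blockwise analysis}
Fix all the seeds. A \emph{continuation after Block $b$} is a randomized map $\varphi$ that takes a state $w$ and the eavesdropper's channel outputs in Blocks $b+1,\dots,B$, and returns a label $l\in\mathcal W$. For $u\in\mathcal A^{B-b}$, let $\varphi(l|w,u)$ be the probability of $l$ when the prefix channel has input $u$ in those blocks. Let $\E_u$ denote the average under $p_A^{B-b}$, and put
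\[
q(l|u)\triangleq\sum_wQ_b(w)\varphi(l|w,u),\qquad q(l)\triangleq\E_uq(l|u).
\]
Our potential is
\begin{equation}\label{eq:Psi}
\Psi_b\triangleq\sup_\varphi\ \sum_lq(l)^{-\theta}\,\E_k\E_u\Big(\sum_w\widetilde P_b(w|k)\varphi(l|w,u)\Big)^{1+\theta}.
\end{equation}
Define $\widehat\Psi_b$ in the same way, with $\widehat P_b$ in place of $\widetilde P_b$.

\begin{lem}\label{lem:pot}
For $b\in\llbracket1,B\rrbracket$, we have $\widehat\Psi_b\le\Phi\,(1+\Delta_1+\dots+\Delta_b)$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:iid} gives $\Psi_0\le\Phi$, and $\widetilde P_b\le\widehat P_b$ gives $\Psi_b\le\widehat\Psi_b$. It therefore suffices to prove
\begin{equation}\label{eq:step}
\widehat\Psi_b\le\Psi_{b-1}+\Delta_b\Phi .
\end{equation}
Let $\varphi$ be a continuation after Block $b$. Running the eavesdropper through Block $b$ and then applying $\varphi$ is a continuation $\varphi'$ after Block $b-1$. It satisfies
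\[
\varphi'(l|w,a,u)=\sum_{w'}\Gamma_b(w'|w,a)\varphi(l|w',u),
\]
and it has the same $q(l)$ as $\varphi$. Put
\[
F_{l,u}(k,a)\triangleq\sum_w\widetilde P_{b-1}(w|k)\varphi'(l|w,a,u).
\]
The inner sum in $\widehat\Psi_b$ for $\varphi$ is $F_{l,u}(k,h_b(k))$. The inner sum in $\Psi_{b-1}$ for $\varphi'$ is $F_{l,u}(k,a)$.

If $q(l|u)=0$, then $F_{l,u}=0$. Otherwise $F_{l,u}=q(l|u)f_c$, where $f_c$ is formed from $g^{b-1}$ and the weights
\[
c(w,a)=\frac{Q_{b-1}(w)\,p_A(a)\,\varphi'(l|w,a,u)}{q(l|u)},
\]
which sum to one. In both cases, \eqref{eq:Delta} gives
\[
\E_kF_{l,u}(k,h_b(k))^{1+\theta}\le\E_k\E_AF_{l,u}(k,A)^{1+\theta}+\Delta_b\,q(l|u)^{1+\theta}.
\]
Multiply by $q(l)^{-\theta}$, average over $u$, and sum over $l$. The first term on the right contributes at most $\Psi_{b-1}$. For the second term, observe that $q(l|u)$ is the conditional law of a randomized function of the channel outputs, namely the one that draws $w$ from $Q_b$ and applies $\varphi$. By Lemma~\ref{lem:iid}, this term contributes at most $\Delta_b\Phi$. Taking the supremum over $\varphi$ proves \eqref{eq:step}.
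\end{proof}

\subsection{Security over all blocks}
The mass removed by trimming after Block $b$ is
\begin{align*}
\sum_w\E_k\big[\widehat P_b(w|k)-\widetilde P_b(w|k)\big]
&\stackrel{(a)}{\le}\Delta_b+\sum_w\E_k\big[\widehat P_b(w|k)\mathds 1\{\widehat P_b(w|k)>\tau Q_b(w)\}\big]\\
&\stackrel{(b)}{\le}\Delta_b+\tau^{-\theta}\sum_wQ_b(w)^{-\theta}\,\E_k\widehat P_b(w|k)^{1+\theta}\\
&\stackrel{(c)}{\le}\Delta_b+2^{-\theta\epsilon n}(1+\Delta_1+\dots+\Delta_b).
\end{align*}
Here $(a)$ holds because $\widehat P_b(\cdot|k)$ has mass at most one. Step $(b)$ is Markov's inequality, and it uses that $\widehat P_b(w|\cdot)=0$ when $Q_b(w)=0$, as the proof of Lemma~\ref{lem:flat} shows. Step $(c)$ follows from \eqref{eq:par} and Lemma~\ref{lem:pot}, with the continuation that returns $l=w$.

The total mass of $\widehat P_b$ equals that of $\widetilde P_{b-1}$. Moreover, $\E_k\widetilde P_B(\cdot|k)$ lies below both $\E_kP_B(\cdot|k)$ and $Q_B$. The distance between these two laws is therefore at most the total mass removed. Averaging over the seeds with Lemma~\ref{lem:flat}, we obtain
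\begin{equation}\label{eq:final}
\E\,\V\big(\E_kP_B(\cdot|k),\,Q_B\big)\le B\big(\eta+(1+B\eta)2^{-\theta\epsilon n}\big).
\end{equation}
Since $Q_B$ does not depend on $m$, the quantity in \eqref{eq:sec} is at most twice this bound. As $\epsilon$ can be arbitrarily small, the lower bound of Theorem~\ref{th:bounds} follows, together with the claims on blocks and seeds.

\begin{rem}
The proof uses the memory bound only at the ends of the $B$ blocks. Inside a block, the eavesdropper may use unlimited memory.
\end{rem}

\subsection{Secrecy rates in Theorem~\ref{th:exact}}\label{sec:rates}
For (c) and (d), take $U=X$, and in (d) use $\IB_X(\alpha)\le\alpha$.

For (b), take $U=X$ uniform. If $I(Z;L)\le\alpha$, then $H(Z|L)\ge H_2(d)$. Mrs.\ Gerber's lemma \cite{WZ} gives $H(X|L)\ge H_2(q*d)$, so $\IB_X(\alpha)\le1-H_2(q*d)$.

For (a), let $X\sim\mathcal N(0,1-\delta)$, let $U$ be a finite quantization of $X$, and use the conditional law $p_{X|U}$ as the prefix channel. With $\gamma\triangleq(1-\delta)\gamma_Z$, data processing and the Gaussian information bottleneck formula \cite{CGTW} give
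\[
\IB_U(\alpha)\le\IB_X(\alpha)=\frac12\log\frac{1+\gamma}{1+\gamma2^{-2\alpha}} .
\]
As the quantization is refined, $I(U;Y)$ tends to $\frac12\log(1+(1-\delta)\gamma_Y)$. On average over the tables, $X^{1:n}$ is i.i.d., so it violates the power constraint with exponentially small probability. Count this event as an error in Section~\ref{sec:rel}, and let the encoder send zeros from the moment the constraint would be violated. For each retained message, this changes all laws by an exponentially small amount. Letting $\delta\to0$ gives the rate in (a).

\section{Proof of the lower bounds in Theorem~\ref{th:probe}}\label{sec:probe}
Use the code of Section~\ref{sec:scheme} with constant seeds. Let $u(k)\in\mathcal A^B$, $k\in\mathcal K$, be the codewords of a message $m$. In this model a union bound suffices, as in strong soft covering \cite{GCP}, provided that it is taken over likelihood functions and not over eavesdroppers.

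Let $\mathcal G$ consist of the functions
\[
g(a_1,\dots,a_B)=\min\Big\{\tau,\prod_b\bar f_b(a_b)\Big\},
\]
where each $\bar f_b:\mathcal A\to[0,1/\nu]$ takes values in $\eta\mathbb Z$ and has mean at most one under $p_A$. By \eqref{eq:par}, $\log|\mathcal G|=O(n2^{\epsilon n/8})$. Each $g\in\mathcal G$ is nonnegative and has $\E g^2\le\tau$ under $p_A^B$. The lower tail bound for sums of independent nonnegative variables gives
\[
\mathbb P\big[\E_kg(u(k))<\E g-\eta\big]\le\exp\Big(-\frac{|\mathcal K|\eta^2}{2\tau}\Big)\le\exp(-2^{2\epsilon n-1}).
\]
With probability tending to one, $\E_kg(u(k))\ge\E g-\eta$ thus holds for all $g\in\mathcal G$ and all messages. Fix a reliable code with this property, as in Section~\ref{sec:rel}.

Consider a probing eavesdropper, and a list of answers $l$ with probability $q(l)>0$ under an i.i.d.\ input. The outputs that lead to $l$ form a product set across blocks. Hence the probability of $l$ given the input $(a_1,\dots,a_B)$ is $q(l)F_l(a_1,\dots,a_B)$, where $F_l=\prod_bf_b(a_b)$ and each $f_b\ge0$ has mean one. In particular, $f_b\le1/\nu$.

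Round each $f_b$ down to a multiple of $\eta$. This lowers the mean of the product by at most $B\eta$. It therefore yields $g\in\mathcal G$ with $g\le F_l$ and $\E g\ge1-\E[F_l-\tau]^+-B\eta$. Consequently,
\[
\mathbb P[l\,|\,M=m]=q(l)\,\E_kF_l(u(k))\ge q(l)\big(1-\E[F_l-\tau]^+-(B+1)\eta\big).
\]
There are at most $2^{\alpha n}$ lists of answers, and $[F_l-\tau]^+\le\tau^{-\theta}F_l^{1+\theta}$. Summing over $l$ and applying Lemma~\ref{lem:iid}, we obtain
\[
\V(p_{\textup{view}|M=m},q)\le2^{-\theta\epsilon n}+(B+1)\eta .
\]
This holds for every fixed $B\ge8\log(1/\mu)/\epsilon$. The choices of $U$ in Section~\ref{sec:rates} apply unchanged, which proves all the lower bounds in Theorem~\ref{th:probe}.

\section{Proof of the upper bounds}\label{sec:converse}
One attack serves for both models. The eavesdropper records the output of a test channel, using the Poisson representation of \cite{LEG}.

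\begin{lem}\label{lem:sim}
Suppose that each $Z^i$ can be written with $O(\log n)$ bits. Let $p_{L|Z}$ have a density $r(l|z)$ with respect to a probability law $q_L$, and let $0<\delta<\alpha$. For large $n$, there is a randomized eavesdropper with memory $\alpha$ whose coins, together with $Z^{1:n}$, define a sequence $L^{1:n}$ with two properties.
\begin{enumerate}[(i)]
\item Given $Z^{1:n}$, the sequence $L^{1:n}$ has law $\prod_ip_{L|Z=Z^i}$.
\item She recovers $L^{1:n}$ from her view unless $\sum_i\log r(L^i|Z^i)>(\alpha-\delta)n$, or an event occurs whose probability is $O(n^{-1/2})$ uniformly in $Z^{1:n}$.
\end{enumerate}
For each fixed $B$, the same holds for a randomized probing eavesdropper with budget $\alpha$.
\end{lem}
\begin{proof} See Appendix~\ref{app:sim}. \end{proof}

\subsection{Finite alphabets}
Consider codes achieving a rate $R>0$ in either model. We may assume $\log|\mathcal M|=nR+o(n)$. Let $M$ be uniform, and write $\Omega\triangleq\Omega_{1:B}$. Along a subsequence, the law of the type of $X^{1:n}$ converges weakly. Let $p_X$ be a point in the support of the limit.

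Take any $p_{L|Z}$ with $I(Z;L)<\alpha$ under $p_X$. Choose $q_L$ of full support and close to the law of $L$, so that $\E\log r(L|Z)<\alpha-2\delta$ for some $\delta>0$. This inequality persists for all input laws in a small convex open neighborhood $\mathcal N$ of $p_X$. Let $\mathcal E$ be the event that the type of $X^{1:n}$ lies in $\mathcal N$. Then $\liminf\mathbb P[\mathcal E]>0$. By Lemma~\ref{lem:sim} and Chebyshev's inequality, given $\mathcal E$ the eavesdropper recovers $L^{1:n}$ with probability $1-o(1)$.

Condition \eqref{eq:sec} and the continuity of conditional entropy give $I(M;\textup{view})=o(n)$. We also have
\[
\mathbb P[\mathcal E]\,I(M;\textup{view}|\mathcal E)\le I(M;\textup{view})+1 .
\]
A second use of continuity then gives $I(M;L^{1:n}\Omega|\mathcal E)=o(n)$. On the other hand, $H(M|\mathcal E)\ge\log|\mathcal M|-O(1)$, and Fano's inequality gives $H(M|Y^{1:n}\Omega,\mathcal E)=o(n)$.

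Conditioning on $\mathcal E$ does not change the channels. Under the conditional law,
\begin{align}
nR-o(n)&\le I(M;Y^{1:n}|\Omega)-I(M;L^{1:n}|\Omega)\label{eq:conv}\\
&=n\big[I(U;Y^J|T)-I(U;L^J|T)\big].\nonumber
\end{align}
The equality is the identity of \cite{CK}, with $J$ an independent uniform time index, $T\triangleq(J,\Omega,Y^{1:J-1},L^{J+1:n})$, and $U\triangleq(M,T)$. The law of $X^J$ lies in $\mathcal N$, so $R\le\sup_{\mathcal N}G_L$.

The function $G_L$ is continuous, because it is obtained from $I(X;Y)-I(X;L)$ by taking convex and concave envelopes on a simplex. Shrinking $\mathcal N$ gives $R\le G_L(p_X)$. If $I(Z;L)=\alpha$, erase $L$ with a small probability $\delta'$, which changes $G_L$ by at most $\delta'\log|\mathcal X|$. Hence $R\le\overline C(\alpha)$.

\subsection{Cases (b), (c), and (d)}
If $Y$ is less noisy than $L$ and $T-U-X$, then
\begin{align*}
I(U;Y|T)-I(U;L|T)={}&\big[I(X;Y)-I(X;L)\big]-\big[I(T;Y)-I(T;L)\big]\\
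&-\big[I(X;Y|U)-I(X;L|U)\big]\\
\le{}&I(X;Y)-I(X;L).
\end{align*}
In case (c) this applies to every $p_{L|Z}$, and it gives the stated formula.

In case (b), let $p_{L|Z}$ be binary symmetric with crossover probability $d$. Then $I(Z;L)\le\alpha$ for every $p_X$. Moreover, $G_L$ is at most the secrecy capacity $[H_2(q*d)-H_2(p)]^+$ of the resulting wiretap channel.

In case (d), let $L$ be the output of a copy of the main channel with probability $\beta\triangleq\min\{1,\alpha/C_Y\}$, and an erasure otherwise. Then $I(Z;L)\le\alpha$ and $G_L\le(1-\beta)C_Y=[C_Y-\alpha]^+$.

\subsection{The Gaussian case}
Fix $0<\alpha'<\alpha$. Let $L=Z+N_L$, where $N_L$ is normal with mean zero and variance $\sigma^2\triangleq(1+\gamma_Z)/(2^{2\alpha'}-1)$, and let $q_L=\mathcal N(0,1+\gamma_Z+\sigma^2)$. For every input that satisfies the power constraint, $\sum_i\log r(L^i|Z^i)$ has variance $O(n)$ and mean at most
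\[
\frac n2\log\Big(1+\frac{1+\gamma_Z}{\sigma^2}\Big)=\alpha'n .
\]
The eavesdropper first rounds each $Z^i$ to a grid of step $n^{-2}$ in $[-n,n]$. Uniformly in the input, this changes the law of $L^{1:n}$ by $o(1)$ in total variation, and it changes the sum by $o(1)$ with high probability. She then applies Lemma~\ref{lem:sim}. Inequality \eqref{eq:conv} follows as before, without conditioning on a type.

For each value of $\Omega$, the converse of \cite{LH} bounds the right side of \eqref{eq:conv} by $n$ times the Gaussian secrecy capacity for the signal-to-noise ratios $\gamma_Y$ and $\gamma_Z/(1+\sigma^2)$. Finally,
\[
1+\frac{\gamma_Z}{1+\sigma^2}=\frac{1+\gamma_Z}{1+\gamma_Z2^{-2\alpha'}} .
\]
Letting $\alpha'\to\alpha$ completes the proofs of Theorems~\ref{th:bounds}, \ref{th:exact}, and \ref{th:probe}.

\section{Extension to an uncertain eavesdropper channel}\label{sec:ext}
Let $(p_{Z(s)|X})_{s\in\mathfrak S}$ be a finite family of finite channels, and keep the main channel fixed. At each time, the eavesdropper now selects $s$ as a function of her memory and of the seeds announced so far. Define
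\[
\IB^{\mathfrak S}_U(\alpha)\triangleq\sup\{I(U;L|S):\ I(Z;L|S)\le\alpha\},
\]
where $S$ is independent of $(U,X)$, $Z=Z(S)$, and $U-(S,Z)-L$.

\begin{thm}
With public seeds, every rate below $\sup_U[I(U;Y)-\IB_U^{\mathfrak S}(\alpha)]$ is achievable against these eavesdroppers with memory $\alpha$. If $Y$ is less noisy than every $Z(s)$, the capacity is $\sup_{p_X}[I(X;Y)-\IB_X^{\mathfrak S}(\alpha)]$.
\end{thm}
\begin{proof}
Allow continuations to select their channels adaptively. They are still closed under prepending one block of the eavesdropper. Section~\ref{sec:direct} therefore applies once Lemma~\ref{lem:iid} is proved for adaptive strategies, with $I^*=\IB^{\mathfrak S}_U(\alpha)$.

The function $(x,y)\mapsto x^{1+\theta}y^{-\theta}$ is convex, so it suffices to treat deterministic strategies. Then $S^i$ is a function of $Z^{1:i-1}$, and the variable $L'$ of Appendix~\ref{app:iid} determines $S\triangleq S^J$. The chain rules \eqref{eq:a}--\eqref{eq:d} remain valid with $p_{Z|S}$ and $p_{U|ZS}$ in place of $p_Z$ and $p_{U|Z}$, and with \eqref{eq:c} conditioned on $S$. Correct the marginal of $Z$ separately for each value $s$, using a new symbol $(\bot,s)$. By concavity, the same error terms result. The proof of \eqref{eq:lip} is also unchanged, and the lemma follows.

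For the converse, the eavesdropper draws $S^{1:n}$ i.i.d.\ from her coins and applies Lemma~\ref{lem:sim} with reference laws $q_{L|S}$. The argument of Section~\ref{sec:converse} applies to the output $(S,L)$, and $Y$ is less noisy than this output.
\end{proof}

For large $\alpha$, the achievable rate becomes $I(U;Y)-\max_sI(U;Z(s))$. This is the arbitrarily varying rate of \cite{Chou} when no symbols are tapped.

\section{Concluding remarks}\label{sec:concl}
For the channels of Theorem~\ref{th:exact}, and with fresh public seeds, knowing the code and rewriting her memory do not help an eavesdropper of bounded memory. Her best attack is to quantize her observations as they arrive.

Three questions remain open. First, we do not know whether the seeds can be removed when the memory is rewritable. Our seeds are too long to be sent over the channel at negligible cost, and Lemma~\ref{lem:flat} does not allow them to be reused as in \cite{Chou}. Second, we do not know the capacity when the two bounds of Theorem~\ref{th:bounds} differ. Third, our tables have exponential size, and we have no efficient codes with the same rates.

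\appendices
\section{Proof of Lemma~\ref{lem:iid}}\label{app:iid}
Let $P$ be the law of $(U^{1:n},Z^{1:n},L)$, and let
\[
\imath\triangleq\log\frac{P(L|U^{1:n})}{P(L)}=\log\frac{P(U^{1:n}|L)}{P(U^{1:n})}\le n\log\frac1\mu .
\]
The sum to be bounded is $2^\psi\triangleq\E_P2^{\theta\imath}$, and $\psi\ge0$ by Jensen's inequality. Define $Q$ by $dQ/dP=2^{\theta\imath-\psi}$. Since $\D(Q\|P)=\theta\E_Q\imath-\psi$, we have
\begin{equation}\label{eq:tilt}
\psi\le\theta\,\E_Q\imath,\qquad\D(Q\|P)\le\kappa n,\qquad\text{where }\kappa\triangleq\theta\log(1/\mu).
\end{equation}

Under $Q$, let $J$ be an independent uniform time index. Put $U\triangleq U^J$, $Z\triangleq Z^J$, and $L'\triangleq(J,L,U^{1:J-1},Z^{1:J-1})$. The chain rule and the convexity of relative entropy give
\begin{align}
\E\,\D(Q_{Z|L'}\|p_Z)&\le\tfrac1n\E\,\D(Q_{U^{1:n}Z^{1:n}|L}\|P_{U^{1:n}Z^{1:n}})\le\alpha+\kappa,\label{eq:a}\\
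\E\,\D(Q_{U|ZL'}\|p_{U|Z})&\le\tfrac1n\E\,\D(Q_{U^{1:n}|Z^{1:n}L}\|P_{U^{1:n}|Z^{1:n}L})\le\kappa,\label{eq:b}\\
\D(Q_Z\|p_Z)&\le\tfrac1n\D(Q_{Z^{1:n}}\|P_{Z^{1:n}})\le\kappa,\label{eq:c}\\
\E_Q\imath&\le\E\,\D(Q_{U^{1:n}|L}\|P_{U^{1:n}})\le n\,\E\,\D(Q_{U|L'}\|p_U).\label{eq:d}
\end{align}
The last step of \eqref{eq:a} uses $I_Q(U^{1:n}Z^{1:n};L)\le\alpha n$. Line \eqref{eq:b} uses that, under $P$, the law of $U^{1:n}$ given $(Z^{1:n},L)$ is $\prod_ip_{U|Z=Z^i}$.

We now turn $L'$ into an admissible test channel. Assume $\kappa\le1/16$, and let $\delta\triangleq\V(Q_Z,p_Z)$. Pinsker's inequality and \eqref{eq:c} give $\delta\le\sqrt\kappa$. Draw a flag $F$ that equals one with probability $\min\{1,(dQ_Z/dp_Z)(Z)^{-1}\}$ and zero otherwise. Then $\mathbb P[F=0]=\delta$, and the law of $Z$ restricted to $\{F=1\}$ is $\min\{Q_Z,p_Z\}$.

Define a pair $(\widetilde Z,\widetilde L)$ by keeping the law of $(Z,L')$ on $\{F=1\}$ and assigning the remaining measure $[p_Z-Q_Z]^+$ to a new symbol $\widetilde L=\bot$. Then $\widetilde Z\sim p_Z$. Draw $\widetilde U$ from $p_{U|Z}$ given $\widetilde Z$. We have
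\begin{align*}
I(\widetilde Z;\widetilde L)&\le\E\,\D(Q_{Z|L'F}\|p_Z)+\delta\log\frac1\delta\\
&\le\E\,\D(Q_{Z|L'}\|p_Z)+H(F)+\delta\log\frac1\delta\ \le\ \alpha+\kappa+2H_2(\sqrt\kappa).
\end{align*}
By \eqref{eq:lip}, $I(\widetilde U;\widetilde L)\le I^*+\kappa+2H_2(\sqrt\kappa)$.

By \eqref{eq:b} and Pinsker's inequality, the laws of $(U,L')$ and $(\widetilde U,\widetilde L)$ are at distance at most $2\sqrt\kappa$. Moreover,
\[
\E\,\D(Q_{U|L'}\|p_U)=\E\log\frac1{p_U(U)}-H(U|L'),\qquad I(\widetilde U;\widetilde L)=\E\log\frac1{p_U(\widetilde U)}-H(\widetilde U|\widetilde L).
\]
By the continuity of conditional entropy, these two quantities differ by an amount that vanishes with $\kappa$, uniformly in $n$ and $L$. For small $\theta$, \eqref{eq:d} therefore gives $\E_Q\imath\le n(I^*+\epsilon)$, and \eqref{eq:tilt} proves the lemma.

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}
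We use three standard facts \cite{LT}, \cite[Ch.~26]{SB}, in which the $\xi_k$ are independent uniform signs.
\begin{enumerate}[(i)]
\item \emph{Symmetrization.} For independent $A_k$ and a class of functions $G$,
\[
\E\sup_G\sum_k\big(G(k,A_k)-\E G(k,A_k)\big)\le2\,\E\sup_G\sum_k\xi_kG(k,A_k).
\]
\item \emph{Contraction.} For a set of vectors $v$ and a $\lambda$-Lipschitz function $\chi$,
\[
\E\sup_v\sum_k\xi_k\chi(v_k)\le\lambda\,\E\sup_v\sum_k\xi_kv_k .
\]
\item \emph{Maximal inequality.} For $D$ vectors of Euclidean norm at most $\rho$, $\E\max_v\sum_k\xi_kv_k\le\rho\sqrt{2\ln D}$.
\end{enumerate}
Combining them to show that sampling preserves norms is a classical technique; see, e.g., \cite{Talagrand}.

Fix a flat array $g$, and let $h$ be a random table. All $f_c$ take values in $[0,\tau/\nu]$. On this interval, $x\mapsto x^t$ is $t(\tau/\nu)^\theta$-Lipschitz for $t\in\{1,1+\theta\}$. The vector $(f_c(k,h(k)))_k$ is a convex combination of zero and of the $|\mathcal W||\mathcal A|$ vectors
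\[
\big(g_w(k)\mathds 1\{h(k)=a\}/p_A(a)\big)_k .
\]
By flatness, each of these has norm at most $\sqrt{\tau|\mathcal K|}/\nu$. A linear function on a convex hull is maximized at an extreme point. Applying (i)--(iii) for both values of $t$ and adding the results, we obtain
\[
\E\,\Delta(g,h)\le6\Big(\frac\tau\nu\Big)^\theta\frac1\nu\sqrt{\frac{2\tau\ln(|\mathcal W||\mathcal A|+1)}{|\mathcal K|}}=O(\sqrt n)\,2^{-3\epsilon n/2}\le\frac\eta3
\]
for large $n$, by \eqref{eq:par}.

It remains to make this bound uniform in $g$. We have $0\le\Delta\le(\tau/\nu)^2$, and $\Delta(\cdot,h)$ is $4\tau/\nu^2$-Lipschitz in the supremum norm. Round the entries of $g$ down to multiples of $\eta\nu^2/(12\tau)$. This preserves flatness and changes $\Delta$ by at most $\eta/3$. The number of rounded arrays is $\exp(O(n|\mathcal W||\mathcal K|))$.

For each rounded array, Hoeffding's inequality shows that the average of $\Delta$ over the list exceeds $2\eta/3$ with probability at most
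\[
\exp\Big(-2^{\lceil c_0n\rceil}\,\frac{2\eta^2\nu^4}{9\tau^4}\Big).
\]
The quantities $|\mathcal W|$, $|\mathcal K|$, $\tau$, $1/\nu$, and $1/\eta$ are all $2^{O(n)}$. A union bound proves the lemma when $c_0$ is large enough.

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}
Cut the $n$ positions into $O(\sqrt n)$ segments of length at most $\sqrt n$. In the probing model, choose the segments so that each lies in one block. For each segment, the coins consist of the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process and of independent sequences $\mathbf l_1,\mathbf l_2,\dots$ with i.i.d.\ entries of law $q_L$.

Given the outputs $\mathbf z$ in the segment, let $j^*$ minimize $t_j/r(\mathbf l_j|\mathbf z)$, where $r$ is extended to sequences as a product. By \cite{LEG}, $\mathbf l_{j^*}$ has exactly the law of the test channel output, and the minimum is exponentially distributed with mean one. Concatenating the selected sequences defines $L^{1:n}$ and proves (i).

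The minimum exceeds $n$ with probability $e^{-n}$. In addition,
\[
\mathbb P[\exists j:\ t_j<j/n]\le\sum_{j\ge1}\frac{(j/n)^j}{j!}\le\sum_{j\ge1}\Big(\frac en\Big)^j=O(1/n).
\]
Outside an event of probability $O(n^{-1/2})$, we thus have $j^*\le nt_{j^*}\le n^2r(\mathbf l_{j^*}|\mathbf z)$ in every segment.

Write each $j^*$ with a prefix-free code of length $\log j^*+O(\log(2+\log j^*))$. If $\sum_i\log r(L^i|Z^i)\le(\alpha-\delta)n$, the total length is at most $(\alpha-\delta)n+O(\sqrt n\log n)$. The eavesdropper records these bits and stops if the record reaches $(\alpha-\delta/2)n$ bits. In the memory model, she also needs a buffer of $O(\sqrt n\log n)$ bits for the current segment. In the probing model, each recorded bit is one query. This proves (ii).

\end{document}
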